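\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\zz}{^{\top}}
\newcommand{\eps}{\varepsilon}
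\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\title{The Limits of Intrinsic Privacy in Federated\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the local data can be kept from the center when federated principal component analysis (PCA) is solved exactly without shared secrets. The clients may send arbitrary randomized messages for infinitely many rounds. The center sees all of them and has unlimited computing power. We consider $p<n/2$ principal components in dimension $n$, and independent local data matrices with densities and at least $p$ samples each. We prove that every exact protocol exposes all but at most $n-p$ clients: up to a multiple of the identity, the covariance matrix of an exposed client lies in a countable list computed from the transcript. If the pooled eigengap exceeds four times a known bound on the local covariances, the list has one entry, and all clients can be reconstructed with errors whose ranks, up to shifts, sum to at most $2n$. Conversely, when every client has at least $n$ samples, we construct exact protocols that expose none of $1+\lfloor(n-p)/4\rfloor$ clients. For $p=1$ the two sides match completely. The clients can hide $k_1,\dots,k_d$ real parameters if and only if $\{1,\dots,n-1\}$ can be divided among them so that the numbers given to client $i$ sum to at least $k_i$. In particular, all $d$ clients can be private exactly when $d\le n-1$.
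\end{abstract}

\section{Introduction}

For a data matrix $A\in\R^{n\times m}$ with $n$ features and $m$ samples, principal component analysis (PCA) finds the eigenspace of the $p$ largest eigenvalues of $AA\zz$. An orthonormal basis of this space solves
\begin{equation}\label{eq:pca}
\min_{Z\in\R^{n\times p},\ Z\zz Z=I_p}\ -\tfrac12\tr(Z\zz AA\zz Z).
\end{equation}
When the samples have several owners, one would like to solve \eqref{eq:pca} without handing their data to the coordinating server. Noise costs accuracy, encryption costs computation, and secret masks require a way of distributing them. \citet{WLZ} therefore proposed \emph{intrinsic privacy}: the algorithm should converge to the true answer, and its ordinary messages should not suffice to recover the local covariance matrices. This paper studies when any algorithm can do so.

\subsection{Federated Setting}

Write $A=[A_1\ \cdots\ A_d]$, where client $i$ owns $A_i\in\R^{n\times m_i}$. Let $C_i=A_iA_i\zz$ and $C=\sum_iC_i$. We denote by $P$ the orthogonal projector onto the principal subspace and by $\gamma=\lambda_p(C)-\lambda_{p+1}(C)$ the eigengap.

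\begin{assumption}\label{asp}
We have $d\ge2$ and $1\le p<n/2$. The matrices $A_i$ are independent, each has a Lebesgue density, and $m_i\ge p$ for all $i$.
\end{assumption}

\begin{definition}[Exact protocol]\label{def:protocol}
Each client has a private random seed, and there is one public seed. The seeds are independent of each other and of the data. The clients speak in cyclic order at times $t=1,2,\dots$. A message is a real vector, given by a measurable function of the speaker's data and seed, the public seed, and the earlier messages. The \emph{transcript} consists of the public seed and all messages. It generates the $\sigma$-field $\cF_t$ by time $t$, and $\cF_\infty$ in total. The protocol is \emph{exact} if $P$ almost surely equals an $\cF_\infty$-measurable matrix.
\end{definition}

The broadcasts of the center are functions of the transcript, so they need not be listed. Any algorithm of this form whose iterates converge in probability to the principal subspace is exact, however slowly it converges and whatever noise it adds along the way. The definition excludes secrets shared between clients and channels that the center cannot read.

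Adding a multiple of $I_n$ to $C_i$ does not affect $P$, so the trace of $C_i$ never has to be sent. The object to protect is the traceless part
\[
X_i=C_i-\tfrac1n\tr(C_i)I_n .
\]
If $m_i<n$, then $C_i$ is singular, and $X_i$ determines $C_i=X_i-\lambda_{\min}(X_i)I_n$. Let $\mu_i$ be the conditional law of $X_i$ given $\cF_\infty$, and let $S_i$ be its support.

\begin{definition}[Intrinsic privacy]\label{def:privacy}
A protocol \emph{hides $k$ parameters} of client $i$ if, almost surely, $\mu_i$ gives zero mass to every smooth submanifold of dimension less than $k$. It keeps the client \emph{intrinsically private} if it hides at least one parameter, that is, if $\mu_i$ almost surely has no atoms. The client is \emph{exposed} at an outcome if $\mu_i(\{X_i\})>0$.
\end{definition}

Thus a client is intrinsically private when no guess of $X_i$ made from the transcript is correct with positive probability. This is our formalization of Definition~1 of \citet{WLZ}. The matrix of an exposed client appears in the list of atoms of $\mu_i$, which the center can compute. Intrinsic privacy is a weak requirement, since it allows the center to approximate $X_i$ well.

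\subsection{Overview of Related Works}

Federated subspace iteration leaks covariance matrices, because its messages are linear in them with known coefficients. This was pointed out by \citet{WLZ}, \citet{Guo} and \citet{Hartebrodt}. The algorithm FAPS of \citet{WLZ} multiplies the public iterate by a matrix built from a private local iterate. Its authors argue that recovery is then impossible, as the resulting equations contain quantities unknown to the center. Other methods use differential privacy \citep{Grammenos}, encryption \citep{Froelicher}, or masks from a trusted party \citep{Chai}.

The closest impossibility results that we know come from distributed optimization. \citet{Gade} reconstruct local costs from the iterates of a particular algorithm. \citet{Nozari} prove that, under mild conditions, an asymptotically stable iteration cannot be made differentially private by adding vanishing Laplace or Gaussian noise to its messages. Failure of differential privacy is much weaker than recovery, and our theorems place no restriction on the form of the iteration.

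For finite input sets, \citet{CK} and \citet{Kushilevitz} characterize the functions that two parties can compute with perfect privacy. For real inputs, \citet{Abelson} and \citet{LT} bound the number of messages in finite protocols with smooth message functions. Such differential arguments do not directly apply to measurable, randomized, infinite protocols.

We borrow several ideas. Public discussion preserves the conditional independence of independent inputs \citep{Maurer,AC}. Converging posteriors make late messages uninformative \citep{BD}. We study posteriors through tangent measures \citep{Preiss}, and Lemma~\ref{le:shear} is in the spirit of the Darmois--Skitovich theorem on independent linear forms. Our constructions use Newton steps on the Grassmann manifold \citep{EAS}, dithered rounding \citep{Schuchman}, and the low-rank multipliers of \citet{WLZ}.

\subsection{Our Contributions}

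Our main result, Theorem~\ref{thm:limit}, applies to every exact protocol under Assumption~\ref{asp}. It shows that the clients share a supply of privacy that does not grow with $d$. At most $n-p$ of them escape exposure. Together they hide no more parameters than one client could hide if all the others published their matrices.

In the other direction, Theorem~\ref{thm:construct} gives exact protocols that keep many clients private at once, provided that $m_i\ge n$. The number of such clients is within a factor of four of the upper bound for every $p<n/2$. For $p=1$ we obtain the exact set of achievable tuples of hidden parameters (Corollary~\ref{cor:region}). Table~\ref{tb} summarizes these results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Every exact protocol & Achievable if all $m_i\ge n$\\
\midrule
Private clients, $p=1$ & at most $n-1$ & all, if $d\le n-1$\\
Private clients, $p<n/2$ & at most $n-p$ & all, if $d\le1+(n-p)/4$\\
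Total hidden parameters & at most $\binom{p+1}2+\binom{n-p+1}2-1$ & the same number\\
\bottomrule
\end{tabular}
\caption{Intrinsic privacy under Assumption~\ref{asp}.}\label{tb}
\end{table}

One consequence is that no choice of parameters or subproblem solvers makes FAPS both exact and intrinsically private for all clients when $d>n-p$. All our results are information-theoretic and concern the whole transcript. We claim neither a rate of recovery nor an efficient attack.

\subsection{Notations}

Put $q=n-p$ and $N=pq$, and identify $\R^{q\times p}$ with $\R^N$. For a symmetric matrix $\Delta$, the numbers of positive and negative eigenvalues are $n_+(\Delta)$ and $n_-(\Delta)$, and
\[
\spr(\Delta)=\lambda_{\max}(\Delta)-\lambda_{\min}(\Delta),\qquad
\rank_0(\Delta)=\min_{s\in\R}\rank(\Delta-sI).
\]
The space of traceless symmetric matrices commuting with $P$ is $\cC$. Its dimension is $\binom{p+1}2+\binom{q+1}2-1$. We write $X=(X_1,\dots,X_d)$, and $\lambda(\varphi)$ for the integral of $\varphi$ against a measure $\lambda$.

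\subsection{Organization}

Section~\ref{sec:model} sets up coordinates and identifies what every exact protocol discloses. Section~\ref{sec:alg} develops the private protocols, and Section~\ref{sec:analysis} states the limits. The longer proofs are in Appendices~\ref{apx:construct} and~\ref{apx:limit}.

\section{Model of Disclosure}\label{sec:model}

\subsection{Coordinates on Subspaces}

For $u\in\R^{q\times p}$, let $O(u)$ be the Gram--Schmidt orthonormalization of $\left[\begin{smallmatrix}I_p&0\\u&I_q\end{smallmatrix}\right]$, and let $\Pi(u)$ project onto the span of its first $p$ columns. For a symmetric matrix $Y$ write
\[
O(u)\zz YO(u)=\begin{bmatrix}T&G\zz\\G&B\end{bmatrix},\qquad b(Y,u)=(T,B),\qquad G(Y,u)=G.
\]
For $b=(T,B)$, define the symmetric operator $\cH(b)K=KT-BK$ on $\R^{q\times p}$. Its eigenvalues are the $N$ differences between an eigenvalue of $T$ and an eigenvalue of $B$. On the subspace spanned by $O(u)\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$, the PCA objective of $Y$ equals
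\begin{equation}\label{eq:taylor}
-\tfrac12\tr T-\langle G,K\rangle+\tfrac12\langle K,\cH(b)K\rangle+O(\|K\|^3).
\end{equation}

Let $g(Y,u)$ and $H(Y,u)$ be the gradient and Hessian of $u\mapsto-\frac12\tr(Y\Pi(u))$. They are linear in $Y$ and vanish at $Y=I$. By \eqref{eq:taylor}, $g(Y,u)$ is an invertible linear image of $G(Y,u)$, so it vanishes exactly when $Y$ commutes with $\Pi(u)$. In that case $H(Y,u)$ is congruent to $\cH(b(Y,u))$, through a matrix that depends only on $u$.

Let $\cU$ be the open set of tuples $y=(y_1,\dots,y_d)$ of traceless symmetric matrices whose sum has a positive $p$-th eigengap and a principal projector of the form $\Pi(z(y))$. The map
\[
\xi(y)=\bigl(z(y),\,g(y_1,z(y)),\dots,g(y_d,z(y))\bigr)
\]
is smooth from $\cU$ to the $Nd$-dimensional space $\Xi=\{(u,v_1,\dots,v_d):\sum_iv_i=0\}$. For the actual data we write $\xi=\xi(X)=(z,w_1,\dots,w_d)$. Up to a change of coordinates, the $w_i$ are the factors of the low-rank multipliers of \citet{WLZ} at the solution.

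For $y\in\cU$ with $\xi(y)=\xi$, define $L_y:\Xi\to(\R^N)^d$ by
\[
L_y(u,v)=\bigl(v_i-H(y_i,z)u\bigr)_{i=1}^d .
\]
Its components sum to $-H(\sum_iy_i,z)u$, and this Hessian is positive definite. Hence $L_y$ is invertible. For any $y'\in\cU$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:linear}
a(y'):=\bigl(g(y_i',z)-w_i\bigr)_{i=1}^d=\bar L_{y'}\bigl(\xi(y')-\xi\bigr).
\end{equation}
Here $\bar L_{y'}$ is defined like $L_y$, with $\int_0^1H(y'_i,z+s(z(y')-z))\,ds$ in place of $H(y_i,z)$. Note that $\bar L_{y'}\to L_y$ as $y'\to y$, and that the $i$-th component of $a(y')$ depends only on $y_i'$.

\subsection{Disclosure of the Multipliers}

Let $\mu^t$ be the conditional law of $X$ given $\cF_t$.

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{asp}, the following hold almost surely.
\begin{itemize}
\item[(i)] $X\in\cU$. Moreover, the law of $\xi$ has a density on $\Xi$.
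\item[(ii)] For each $t\le\infty$, $\mu^t$ is a product $\bigotimes_i\mu_i^t$. If client $j$ does not speak at time $t$, then $\mu_j^t=\mu_j^{t-1}$.
\item[(iii)] For an exact protocol, $\xi$ is determined by the transcript and $X_i\in S_i\subset X_i+\cC$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Lebesgue measure and the standard Gaussian law of $A$ have the same null sets. Under the latter, the nonzero singular values are distinct and both singular frames are uniformly distributed. So for almost every $A$ we have $X\in\cU$ and $\rank(Z\zz A_i)=p$ for all $i$, where $O(z)=[Z\ Z_\perp]$. Perturbing $A_i$ in the direction $Z_\perp V$ changes $G(X_i,z)$, with $z$ held fixed, at the rate $VA_i\zz Z$. This can be any $q\times p$ matrix. By \eqref{eq:linear}, the map $A\mapsto\xi$ is thus a submersion almost everywhere, and the law of $\xi$ has a density.

(ii) Suppose that the clients' pairs (data, seed) are independent given $\cF_{t-1}$. Given $\cF_{t-1}$, the next message is a function of one pair. Conditioning on it preserves independence and leaves the laws of the other pairs unchanged. Induction handles finite $t$, and martingale convergence handles $t=\infty$.

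(iii) Given $\cF_\infty$, the point $z$ is constant, and the $g(X_i,z)$ are independent with sum zero. Each of them is therefore constant. Hence $g(y_i-X_i,z)=0$ for all $y_i\in S_i$.
\end{proof}

The multipliers are thus always disclosed, and the question is how much of the block-diagonal part $b_i=b(X_i,z)$ can be withheld. If clients $2,\dots,d$ publish their matrices and client~1 then publishes $P$, client~1 hides $\dim\cC$ parameters, provided that $m_1\ge n$. The difficulty is to protect several clients together.

\section{Algorithm Development}\label{sec:alg}

We first solve the Newton equation
\begin{equation}\label{eq:newton}
\sum_i\cH(b_i)K=\sum_iG_i,\qquad \sum_i\cH(b_i)\succ0,
\end{equation}
by an elimination in which every pivot is known to only one client. We then embed this elimination in an iteration for \eqref{eq:pca}.

\subsection{Elimination with Private Pivots}

Express the rows of $K$ in a public orthonormal basis of $\R^q$. Divide them into consecutive blocks, and give each block an \emph{owner}. Client $i$ starts with the function $\frac12\langle K,\cH(b_i)K\rangle-\langle G_i,K\rangle$. The blocks are treated in order. Each client other than the owner publishes all terms of its current function that involve the block, and deletes them. The owner adds these terms to its own function and minimizes over the block. Afterwards the owners publish their blocks of the solution, in reverse order.

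The messages that select the basis or carry quadratic coefficients depend only on $b=(b_1,\dots,b_d)$. We call them \emph{matrix messages}, send them first, and denote their list by $\sigma(b)$. The others are \emph{vector messages}. Each vector message is linear in the sender's $G_i$ and the earlier vector messages, with coefficients that depend on the sender's $b_i$ and on the matrix messages.

\begin{lemma}\label{le:vector}
If $G_i=\cH(b_i)K^*+e_i$ with $\sum_ie_i=0$, then all vector messages are determined by $\sigma(b)$, $K^*$ and $e=(e_1,\dots,e_d)$.
\end{lemma}

\begin{proof}
The solution is $K^*$. We show by induction that the gradient at $K^*$ of each client's current function is determined by the three quantities. Initially it is $-e_i$. The linear coefficients published by a non-owner can be computed from its gradient, its published quadratic coefficients, and $K^*$. Hence the new gradients after these terms have been transferred are also determined. At that moment only the owner's function involves the block, and the sum of all current functions is minimized at $K^*$. So the owner's partial gradient in the block vanishes, and minimizing over the block leaves its other partial gradients at $K^*$ unchanged.
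\end{proof}

\subsection{Two Choices of Blocks}

\emph{Scheme I} is for $p=1$. Let $I_1,\dots,I_d$ partition $\{1,\dots,n-1\}$, with empty parts allowed. We use the standard basis and blocks of size one. Row $k$ is owned by the client $i$ with $n-k\in I_i$. Each client then keeps to itself its own columns of a Cholesky factor.

\emph{Scheme II} is for any $p$ with $4(d-1)\le q$. Let $B=\sum_iB_i$, and let $f_1,\dots,f_q$ be the standard basis. For $k=1,\dots,d-1$, obtain $Q_k\in\R^{q\times2}$ by projecting $f_{4k-3},f_{4k-2}$ onto $(W_1+\dots+W_{k-1})^\perp$ and orthonormalizing, where
\[
W_l=\range[\,Q_l\ \ BQ_l\,].
\]
To make this possible, each client $j\ne k$ publishes $B_jQ_k$, and client $k$ publishes the projector onto $W_1+\dots+W_k$. The basis is completed by applying Gram--Schmidt to the unused standard vectors. Client $k<d$ owns the block $Q_k$, and client $d$ owns the remaining rows. Each client $k<d$ then keeps a rotation of its plane to itself.

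\begin{proposition}\label{prop:family}
Put $k_i=\sum_{k\in I_i}k$ for Scheme I, and $k_i=1$ for Scheme II. Among the $b$ with $\sum_i\cH(b_i)\succ0$, there is an open set with null complement on which $\sigma$ is analytic and the following hold. Each message is a smooth function of the sender's input and the earlier messages, near their exact values. For each $i$, there is a $k_i$-dimensional smooth family through $b$ along which only $b_i$ varies and $\sigma$ is constant.
\end{proposition}

\subsection{Algorithm Description}

Running the elimination exactly at many iterates would disclose the pivots. We therefore round every message, on a grid much coarser than the error that it inherits from earlier messages. Each entry is rounded to a grid with a fresh, public, uniformly random offset.

\begin{algorithm}[Newton iteration with private pivots]\label{alg}
The clients first publish $X_i$ on finer and finer dyadic grids, until the cube known to contain $X$ is \emph{small} in the sense of Appendix~\ref{apx:construct}. The cube provides $\tilde z$ and $\eps<1$ with $\|\tilde z-z\|\le\eps$. The following stage is then repeated.
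\begin{enumerate}
\item Client $i$ publishes $G(X_i,\tilde z)$ with mesh $\eps^{0.9}$. Let $\tilde e_i$ be the published matrix minus the average of the $d$ published matrices.
\item The clients run the elimination on the inputs $b(X_i,\tilde z)$ and $G(X_i,\tilde z)-\tilde e_i$. The meshes are fixed powers of $\eps$. Their exponents decrease strictly within $(0.8,0.9)$ along the matrix messages, and within $(1.5,1.6)$ along the vector messages.
\item Let $\tilde K$ be the published solution. Replace $\tilde z$ by the coordinate of the span of $O(\tilde z)\left[\begin{smallmatrix}I\\\tilde K\end{smallmatrix}\right]$, and replace $\eps$ by $\eps^{1.4}$.
\end{enumerate}
\end{algorithm}

\subsection{Preservation of Intrinsic Privacy}

\begin{theorem}\label{thm:construct}
Let Assumption~\ref{asp} hold with all $m_i\ge n$. Then Algorithm~\ref{alg} is exact with either scheme.
\begin{itemize}
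\item[(i)] For $p=1$, Scheme I hides $\sum_{k\in I_i}k$ parameters of each client $i$.
\item[(ii)] For $d\le1+(n-p)/4$, Scheme II keeps every client intrinsically private.
\end{itemize}
\end{theorem}

Proposition~\ref{prop:family} and Theorem~\ref{thm:construct} are proved in Appendix~\ref{apx:construct}. The algorithm is meant to establish what is possible. Its initialization already gives the center an approximation of each $X_i$.

\section{Privacy Analysis of Arbitrary Protocols}\label{sec:analysis}

For $y_i\in S_i$, let $\delta_i(y_i)$ be the least dimension of a smooth submanifold that contains a neighborhood of $y_i$ in $S_i$.

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{asp}, every exact protocol almost surely has the following properties. For all $\Delta_1,\dots,\Delta_d$ with $X_i+\Delta_i\in S_i$ and $\spr(\Delta_i)<\gamma/2$:
\begin{itemize}
\item[(i)] at most $n-p$ of the $\Delta_i$ are nonzero;
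\item[(ii)] $\sum_i\rank_0(\Delta_i)\le2n$;
\item[(iii)] if $\sum_i\Delta_i=0$, then every $\Delta_i$ is zero.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iv)] $\sum_i\delta_i(X_i)\le\dim\cC$;
\item[(v)] if $p=1$, there is a partition $I_1,\dots,I_d$ of $\{1,\dots,n-1\}$ with $\delta_i(X_i)\le\sum_{k\in I_i}k$ for all $i$.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{apx:limit}, magnifies the posterior of $\xi$ near its true value. At the start of the protocol the magnified posterior is flat, and in the limit it is a point mass. At every time in between it is nearly a product measure in each coordinate system $L_y$ that the center cannot rule out. Being a product in two such systems forces one client's factor to be invariant under translations supplied by the other clients' factors. Since only one client speaks at a time, these invariances can all disappear only if certain products of the hidden Hessian perturbations vanish. The five bounds follow from this by linear algebra.

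\begin{corollary}\label{cor:recover}
Under Assumption~\ref{asp}, every exact protocol satisfies the following.
\begin{itemize}
\item[(i)] Almost surely, all but at most $n-p$ clients are exposed. If the protocol hides $k_i$ parameters of each client $i$, then $\sum_ik_i\le\dim\cC$.
\item[(ii)] Suppose that $\|A_i\|_2^2\le\bar c$ almost surely for all $i$, where $\bar c$ is a constant. Then, almost surely on the event $\gamma>4\bar c$, all but at most $n-p$ clients have $S_i=\{X_i\}$, and $\E[X_i\mid\cF_t]\to X_i$ for these clients. On the same event, any estimates $\hat X_i\in S_i$ satisfy $\sum_i\rank_0(\hat X_i-X_i)\le2n$, and the transcript together with the pooled matrix $C$ determines every $X_i$.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:region}
Let Assumption~\ref{asp} hold with $p=1$ and all $m_i\ge n$. Some exact protocol hides $k_1,\dots,k_d$ parameters of the respective clients if and only if there is a partition $I_1,\dots,I_d$ of $\{1,\dots,n-1\}$ with $k_i\le\sum_{k\in I_i}k$ for all $i$. All clients can be kept intrinsically private if and only if $d\le n-1$.
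\end{corollary}

\begin{remark}
The event $\gamma>4\bar c$ is typical for many similar clients. If the $C_i$ are identically distributed and their mean has a positive $p$-th eigengap, then $\gamma$ grows linearly in $d$. The rank bound is informative even for $d<n$. With $n=1000$ and $d=128$, it says that at least half of the clients are reconstructed up to a shift and an error of rank at most $31$.
\end{remark}

\begin{remark}
Independence of the data is only a device of the proof when the protocol is exact for Lebesgue-almost every $A$. The center can then compute its lists from a Gaussian prior, and the conclusions about these lists hold for every joint density of $A$.
\end{remark}

\section{Conclusions}

Exact federated PCA without shared secrets can keep a number of clients of order $n$ intrinsically private, and no more. For the leading component, with at least $n$ samples per client, the achievable guarantees are exactly those obtained by dividing the columns of one Cholesky factor among the clients. A federation with more than $n-p$ clients that wants to protect all of them must give up exactness, use shared secrets, or rely on the limited computing power of the center.

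Three questions remain open. For $p>1$, our two bounds on the number of private clients differ by a factor of up to four. We do not know whether the gap condition in Corollary~\ref{cor:recover}(ii) can be removed. Finally, our proof does not say how many rounds the center needs in order to reach a given accuracy.

\appendix

\section{Proof of the Existence of Private Protocols}\label{apx:construct}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
The pivot blocks are positive definite, so for a given basis all operations of the elimination are analytic near their exact values.

\emph{Scheme I.} For $p=1$, the map $b_i\mapsto\cH(b_i)$ is a linear bijection from traceless pairs to symmetric $N\times N$ matrices, where $N=n-1$. Let $\ell_k$ be the $k$-th column of the lower triangular Cholesky factor of $\sum_i\cH(b_i)$. It has $n-k$ free entries. Let $R_{jk}$ be the symmetric matrix published by the non-owner $j$ at step $k$. It is supported on row and column $k$, at indices at least $k$. The owner's minimization subtracts $\ell_k\ell_k\zz$ from its matrix, and all matrices are zero at the end. Hence
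\[
\cH(b_i)=\sum_{k\text{ not owned by }i}R_{ik}+\sum_{k\text{ owned by }i}\Bigl(\ell_k\ell_k\zz-\sum_{j\ne i}R_{jk}\Bigr).
\]
Conversely, take any $R_{jk}$ and $\ell_k$ of these shapes, with the $k$-th entry of $\ell_k$ positive, and define the $b_i$ by this formula. Terms with index greater than $k$ vanish in row $k$. So, by induction on $k$, the elimination returns the chosen $R_{jk}$ and $\ell_k$. Varying the columns owned by client $i$ therefore changes only $b_i$ and fixes $\sigma$. The Cholesky parametrization is a diffeomorphism, so this family has dimension $\sum_{k\in I_i}k$.

\emph{Scheme II.} We need $\dim(W_1+\dots+W_k)=4k$ for all $k<d$, and nondegenerate Gram--Schmidt steps. These conditions hold for the matrix $B$ that exchanges $f_{4k-3}$ with $f_{4k-1}$ and $f_{4k-2}$ with $f_{4k}$ for each $k<d$. The projectors involved are rational in $B$, so the conditions hold outside a proper algebraic set. There the message functions are smooth, provided that a received approximate projector is replaced by the nearest projector of the correct rank.

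Fix $k<d$, and let $R$ be a rotation of the plane $\range Q_k$ that fixes its orthogonal complement. Add $\Delta=R\zz BR-B$ to $B_k$. The matrix $\Delta$ is traceless, its range lies in $W_k$, and its quadratic form vanishes on $(\range Q_k)^\perp$. By construction and the symmetry of $B$, we have $Q_l\perp W_k$ for all $l\ne k$. Hence $\Delta Q_l=0$, and $B_kQ_l$ and $W_l$ are unchanged. The space $W_k$ is unchanged because $R\zz W_k=W_k$. So the same basis is selected.

The rows that client $k$ publishes before its own step are unchanged, again because $\Delta Q_l=0$. The blocks $Q_1,\dots,Q_{d-1}$ are uncoupled in $\sum_i\cH(b_i)$. So the rows that client $k$ holds at its own step are the original rows of this operator. They have undergone only an orthogonal change of variables within the block, which does not affect the Schur complement. The part of $B_k$ outside these rows and columns is also unchanged. Thus all later matrix messages are unchanged. The derivative of $\Delta$ in the angle of rotation is nonzero because $\dim W_k=4$.

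Finally, client $d$ owns at least two rows. It can add to $B_d$ any small traceless symmetric matrix supported on these rows and columns without changing a matrix message.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
The map $X\mapsto(\xi,b)$ is a diffeomorphism from $\cU$ onto $\Xi\times\{b:\sum_i\cH(b_i)\succ0\}$. Since $m_i\ge n$, $X$ has a density. Put $\Sigma(X)=(\xi,\sigma(b))$. By Proposition~\ref{prop:family} and analyticity, there is an open set $\cU_0\subset\cU$ with null complement on which that proposition applies and $\Sigma$ has locally constant rank. We call the level sets of $\Sigma$ in $\cU_0$ \emph{fibers}. The projection of a fiber to the $i$-th coordinate has rank at least $k_i$ everywhere.

\emph{Step 1: one stage.} Suppose that $\|\tilde z-z\|\le\eps$. Define $K^*=O(\eps)$ by $\range P=\range O(\tilde z)\left[\begin{smallmatrix}I\\K^*\end{smallmatrix}\right]$. The matrices $X_i^{\rm o}=PX_i(I-P)+(I-P)X_iP$ are determined by $\xi$ and sum to zero. Put $e_i^0=G(X_i^{\rm o},\tilde z)$. The matrix $X_i-X_i^{\rm o}$ leaves $\range P$ invariant. So its blocks in the frame $O(\tilde z)$ satisfy $G+BK^*=K^*(T+G\zz K^*)$, and $(T,B)=b_i+O(\eps)$. It follows that
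\begin{equation}\label{eq:expand}
b(X_i,\tilde z)=b_i+O(\eps),\qquad G(X_i,\tilde z)=\cH(b_i)K^*+e_i^0+O(\eps^2).
\end{equation}

We assign a \emph{reference value} to each message. In item~1 of the algorithm it is $e_i^0$. In item~2 it is the corresponding message of the exact elimination with inputs $b_i$ and $\cH(b_i)K^*+e_i$, where $e_i=e_i^0-\tilde e_i$. Note that $\sum_ie_i=0$ and $e_i=O(\eps^{0.9})$. By Lemma~\ref{le:vector}, each reference value depends only on $\Sigma(X)$ and the earlier messages.

Now compare each unrounded message with its reference value, in the order of sending.
\begin{itemize}
\item In item~1, the difference is $O(\eps)$ by \eqref{eq:expand}.
\item For a matrix message, it is $O(\eps)$ plus a constant multiple of the preceding mesh for matrix messages.
\item For a vector message, the reference right-hand sides and vector messages are $O(\eps^{0.9})$, the coefficients have error $O(\eps^{0.8})$, and the right-hand sides have error $O(\eps^2)$. So the difference is $O(\eps^{1.7})$ plus a constant multiple of the preceding mesh for vector messages.
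\end{itemize}
Hence there are constants $c$ and $\kappa>0$ such that
\begin{equation}\label{eq:mesh}
\|\text{unrounded message}-\text{reference value}\|\le c\,\eps^\kappa\times\text{its mesh}.
\end{equation}
In particular $\tilde K-K^*=O(\eps^{1.5})$. For small $\eps$, the new iterate is within $\eps^{1.4}$ of $z$.

These estimates are uniform on a neighborhood of each point of $\cU_0$. Call a dyadic cube \emph{small} if its closure lies in $\cU_0$ and there are $c$ and $\eps_0<1$ with two properties. First, \eqref{eq:mesh} and the bound on the new iterate hold throughout the cube, for all offsets and all $\eps\le\eps_0$. Second, $z(\cdot)$ stays on the cube within $\eps_0$ of its value at the midpoint. The algorithm starts from that value and from $\eps=\eps_0$. All sufficiently fine cubes containing a given point of $\cU_0$ are small. So the initialization ends almost surely, and the algorithm is exact.

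\emph{Step 2: the transcript is locally constant on fibers.} Condition on the cube. The offset of each grid is independent of the corresponding reference value. So the probability that some reference value of a stage is within $c\eps^\kappa$ meshes of a rounding boundary is $O(\eps^\kappa)$. These probabilities are summable. By the Borel--Cantelli lemma, there is almost surely a stage after which this never happens.

Let $y$ lie in the same cube and fiber as $X$, and suppose that it produces the same messages up to that stage. By \eqref{eq:mesh} and induction, it has the same reference values and the same messages ever after. The messages up to that stage are finitely many. Given their predecessors, their unrounded values are continuous in $y$, and almost surely they are not on a rounding boundary at $y=X$. Also, $X$ is almost surely interior to its dyadic cubes. Hence the transcript is almost surely constant on a neighborhood of $X$ in its fiber.

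\emph{Step 3: the posterior.} Fix the offsets, and cover $\cU_0$ by countably many charts that straighten the fibers. Given the chart and $\Sigma(X)$, the law of $X$ has a density on the fiber. By Step~2 and Fubini's theorem, the transcript then almost surely takes one of countably many values. So the law of $X$ still has a density on the fiber when we also condition on the transcript. The projection $y\mapsto y_i$ has rank at least $k_i$ on the fiber. Therefore the preimage of any submanifold of dimension less than $k_i$ is null in the fiber. The posterior $\mu_i$ is a mixture of the projections of these laws, so it gives zero mass to every such submanifold.
\end{proof}

\section{Proof of the Limits on Privacy}\label{apx:limit}

Throughout this appendix the protocol is exact, and suprema over $t$ run over finite times. For an integrable random variable $Y\ge0$, define random measures on $\Xi$ by
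\[
\nu_Y^t(D)=\E[Y1_{\{\xi\in D\}}\mid\cF_t],\qquad \nu^t=\nu^t_1 .
\]
Let $\ball_r$ be the closed ball of radius $r$ about the realized value of $\xi$. For fixed $r$, almost surely $\nu^t(\ball_r)>0$ for all $t$. The first two lemmas control the posteriors near $\xi$ uniformly in time.

\begin{lemma}\label{le:max}
For each $R\ge1$ there is a constant $c_R$ such that, for all $r,s>0$,
\[
\Prob\Bigl(\sup_t\frac{\nu_Y^t(\ball_{Rr})}{\nu^t(\ball_r)}>s\Bigr)\le\frac{c_R\,\E Y}{s}.
\]
\end{lemma}

\begin{proof}
Partition $\Xi$ into congruent cubes $J$ of diameter $r$, and let $J^*$ be the closed $Rr$-neighborhood of $J$. Each point lies in at most $c_R$ of the sets $J^*$. Let $\tau_J$ be the first time at which $\nu_Y^t(J^*)>s\nu^t(J)$. If $\xi\in J$ and the event in the lemma occurs, then $\tau_J<\infty$. Since $\tau_J$ is a stopping time,
\[
\Prob(\xi\in J,\ \tau_J<\infty)=\E[\nu^{\tau_J}(J);\tau_J<\infty]\le s^{-1}\E[\nu_Y^{\tau_J}(J^*);\tau_J<\infty]\le s^{-1}\E[Y;\xi\in J^*].
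\]
Sum over $J$.
\end{proof}

Put $\Lambda_R(r)=\sup_t\nu^t(\ball_{Rr})/\nu^t(\ball_r)$. A \emph{box} is a product $\cB=\prod_i\cB_i$ of open balls, taken from a fixed countable base of the traceless symmetric matrices. Let $\nu_\cB^t$ be $\nu_Y^t$ with $Y=1_{\{X\in\cB\}}$, and let $h_\cB^t$ be the random number $\Prob(X\in\cB\mid\cF_t,\xi)$.

\begin{lemma}\label{le:diff}
For each box $\cB$ and each $R\ge1$,
\[
e_{\cB,R}(r):=\sup_t\frac{|\nu_\cB^t-h_\cB^t\nu^t|(\ball_{Rr})}{\nu^t(\ball_r)}\longrightarrow0\quad\text{in probability as }r\to0 .
\]
\end{lemma}

\begin{proof}
Drop the subscript on $h$ and fix $\eps>0$. The martingale $h^t$ converges in $L^1$ to $h^\infty=\mu^\infty(\cB)$. Choose $t_0$ with $\E|h^\infty-h^{t_0}|<\eps$. Finite sums of terms $1_F\varphi(\xi)$, with $F\in\cF_t$ and $\varphi$ bounded and Lipschitz, are dense in $L^1(\cF_t\vee\sigma(\xi))$. So there are $\cF_t$-measurable random functions $\varphi_t$ on $\Xi$, for $t\le t_0$, with a common deterministic Lipschitz constant $L_0$, such that
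\[
Y=|h^\infty-h^{t_0}|+\sum_{t\le t_0}|h^t-\varphi_t(\xi)|
\]
has $\E Y<2\eps$. Set $\varphi_t=\varphi_{t_0}$ for $t>t_0$. For every $t$ we then have $|h^t-\varphi_t(\xi)|\le\E[Y\mid\cF_t,\xi]$, and consequently $|\nu_\cB^t-\varphi_t\nu^t|\le\nu_Y^t$ as measures. Therefore
\[
e_{\cB,R}(r)\le\sup_t\frac{\nu_Y^t(\ball_{Rr})}{\nu^t(\ball_r)}+\Lambda_R(r)\Bigl(L_0Rr+\sup_t\E[Y\mid\cF_t,\xi]\Bigr).
\]
Apply Lemma~\ref{le:max} to $Y$ and to $1$, and Doob's inequality to the last supremum. Outside an event of probability $O_R(\eps^{1/3})$, the right side is at most $\eps^{1/3}+\eps^{-1/3}(L_0Rr+\eps^{2/3})$. Let $r\to0$ and then $\eps\to0$.
\end{proof}

By a diagonal argument, there is a deterministic sequence $r_l\to0$ with $e_{\cB,R}(r_l)\to0$ almost surely, for all boxes and all integers $R\ge1$. By Lemma~\ref{le:max}, for each $l$ the inequalities $\Lambda_R(r_l)\le s2^Rc_R$ hold for all these $R$ with probability at least $1-1/s$. With at least the same probability, they hold for infinitely many $l$. Letting $s\to\infty$, we see that almost every outcome satisfies Proposition~\ref{prop:basic} and has the following properties.
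\begin{itemize}
\item[(P1)] Along a subsequence, which may depend on the outcome and is still called $r_l$, we have $\sup_l\Lambda_R(r_l)<\infty$ and $e_{\cB,R}(r_l)\to0$ for all $\cB$ and $R$.
\item[(P2)] $\inf_th_\cB^t>0$ for every box that meets $\prod_iS_i$.
\item[(P3)] $\xi$ is a Lebesgue point of the density of $\nu^0$, and the density is positive there.
\item[(P4)] $\nu^t$ converges weakly to the point mass at $\xi$.
\end{itemize}
Property (P2) holds because a nonnegative martingale with a positive limit almost surely has a positive infimum. Properties (P3) and (P4) follow from Proposition~\ref{prop:basic}(i) and (iii).

We fix such an outcome. The rest of the argument is deterministic.

Let $\nu^{t,l}$ be the image of $\nu^t/\nu^t(\ball_{r_l})$ under $\xi'\mapsto(\xi'-\xi)/r_l$. By (P1), for any times $t_l$, the sequence $\nu^{t_l,l}$ has a vaguely convergent subsequence. We call its limit a \emph{tangent measure}. It is a Radon measure with mass at least one on the closed unit ball.

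\begin{lemma}\label{le:product}
Let $y\in\cU\cap\prod_iS_i$ satisfy $\xi(y)=\xi$. The image under $L_y$ of any tangent measure is a product of $d$ nonzero Radon measures on $\R^N$. Suppose that two tangent measures arise along the same scales, from times $t_l$ and $t_l'$ with $\mu_j^{t_l}=\mu_j^{t_l'}$. Then the $j$-th factors of their images are proportional.
\end{lemma}

\begin{proof}
Let $\lambda$ and $\lambda'$ be the images of the two tangent measures. Let $\Phi=\bigotimes_i\varphi_i$ and $\Psi=\bigotimes_i\psi_i$, with continuous compactly supported factors. Let $\Phi^\sharp$ and $\Psi^\sharp$ be obtained by exchanging $\varphi_j$ and $\psi_j$. We claim that
\begin{equation}\label{eq:swap}
\lambda(\Phi)\lambda'(\Psi)=\lambda(\Phi^\sharp)\lambda'(\Psi^\sharp).
\end{equation}
For a box with $y\in\cB\subset\cU$, put
\[
I_l(\Phi)=\frac1{h_\cB^{t_l}\,\nu^{t_l}(\ball_{r_l})}\int_\cB\Phi\bigl(a(y')/r_l\bigr)\,\mu^{t_l}(dy'),
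\]
and define $I_l'$ in the same way from $t_l'$. The integrals factor over the clients, and their $j$-th factors use the same measure. So \eqref{eq:swap} holds exactly for $I_l$ and $I_l'$.

Choose an integer $R$ such that $\Phi(L\zeta)=0$ whenever $\|\zeta\|>R$ and $L$ is near $L_y$. Given $\eta>0$, every sufficiently small box about $y$ satisfies
\[
|\Phi(\bar L_{y'}\zeta)-\Phi(L_y\zeta)|\le\eta\,1_{\{\|\zeta\|\le R\}}\qquad(y'\in\cB,\ \zeta\in\Xi).
\]
By \eqref{eq:linear} and the definition of $e_{\cB,R}$,
\[
|I_l(\Phi)-\nu^{t_l,l}(\Phi\circ L_y)|\le\eta\Lambda_R(r_l)+(\eta+\|\Phi\|_\infty)\frac{e_{\cB,R}(r_l)}{h_\cB^{t_l}}.
\]
By (P1) and (P2), $\limsup_l|I_l(\Phi)-\lambda(\Phi)|\le\eta\sup_l\Lambda_R(r_l)$. The same estimate applies to the other three terms in \eqref{eq:swap}, with a common box. Letting $\eta\to0$ proves the claim.

For $t_l'=t_l$, the claim holds for every $j$ with $\lambda'=\lambda$. Fix $\Psi\ge0$ with $\lambda(\Psi)=1$, and let $\pi_j(\varphi)$ be the integral of $\Psi$ with its $j$-th factor replaced by $\varphi$. Repeated use of \eqref{eq:swap} gives $\lambda(\Phi)=\prod_j\pi_j(\varphi_j)$, so $\lambda=\bigotimes_j\pi_j$. For two different sequences of times, \eqref{eq:swap} now gives $\pi_j(\varphi)\pi_j'(\psi)=\pi_j(\psi)\pi_j'(\varphi)$. This is the asserted proportionality.
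\end{proof}

Let $H_0=H(C,z)\succ0$. For $\Delta\in\cC$ define the symmetric matrices
\[
E(\Delta)=H_0^{-1/2}H(\Delta,z)H_0^{-1/2},\qquad M(\Delta)=E(\Delta)\bigl(I+E(\Delta)\bigr)^{-1},
\]
the second one when $\spr(\Delta)<\gamma/2$. The description of the Hessian after \eqref{eq:taylor} shows that $E$ is injective on $\cC$ and that $\|E(\Delta)\|_2\le\spr(\Delta)/\gamma$. Hence $\|M(\Delta)\|_2<1$. Put
\[
\cM_i=\{M(\Delta):X_i+\Delta\in S_i,\ \spr(\Delta)<\gamma/2\},\qquad \cL_i=\spn\cM_i .
\]
Let $\tilde L$ be $L_X$ followed by multiplication of each component by $H_0^{-1/2}$. For a nonzero Radon measure $\pi$ on $\R^N$, let $\cG(\pi)$ be the set of vectors $v$ such that translation by $v$ maps $\pi$ to a positive multiple of $\pi$. This is a subgroup of $\R^N$, and it is contained in $\supp\pi-\supp\pi$. Testing against a function of positive integral shows that it is closed.

\begin{lemma}\label{le:shear}
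Let $\bigotimes_j\pi_j$ be the image of a tangent measure under $\tilde L$. For $i\ne j$ and $M\in\cM_i$,
\[
M(\supp\pi_j-\supp\pi_j)\subset\cG(\pi_i).
\]
In particular, $M\cG(\pi_j)\subset\cG(\pi_i)$.
\end{lemma}

\begin{proof}
Let $M=M(\Delta)$ and $E=E(\Delta)$, and let $y$ be $X$ with $X_i$ replaced by $X_i+\Delta$. The matrix $C+\Delta$ commutes with $P$ and has a gap of at least $\gamma-\spr(\Delta)>0$ between its eigenvalues on the range and on the kernel of $P$. So $y\in\cU$ and $\xi(y)=\xi$, and Lemma~\ref{le:product} applies to both $X$ and $y$.

If $a=\tilde L(u,v)$, then $\sum_ka_k=-H_0^{1/2}u$. Passing from $L_X$ to $L_y$ thus changes only the $i$-th normalized component, which becomes
\[
a_i+E\sum_ka_k=(I+E)(a_i+Ms),\qquad s=\sum_{k\ne i}a_k .
\]
Hence the shear $a_i\mapsto a_i+Ms$ maps $\pi_i\otimes\varpi$, where $\varpi=\bigotimes_{k\ne i}\pi_k$, to a product measure $\pi'\otimes\varpi'$. For a test function $\varphi$, put $F_\varphi=\int\varphi(a_i+Ms)\,\pi_i(da_i)$. This is a continuous function of $(a_k)_{k\ne i}$, and $F_\varphi\varpi=\pi'(\varphi)\varpi'$.

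Fix $\psi\ge0$ with $\pi'(\psi)=1$. Then $F_\varphi=\pi'(\varphi)F_\psi$ on $\supp\varpi=\prod_{k\ne i}\supp\pi_k$, for every $\varphi$. So at every point of this support, the translate of $\pi_i$ by $Ms$ is a positive multiple of $\pi'$. Compare two points that differ only in their $j$-th component.
\end{proof}

For a tuple $U=(U_1,\dots,U_d)$ of subspaces of $\R^N$, define
\[
(\cT U)_i=\sum_{j\ne i}\cL_iU_j,\qquad U^m=\cT^m(\R^N,\dots,\R^N).
\]
Then $U_i^m$ is spanned by the ranges of the products $M_1\cdots M_m$ with $M_k\in\cL_{i_k}$, $i_1=i$, and $i_k\ne i_{k+1}$ for all $k<m$. We call such products \emph{alternating}.

\begin{proposition}\label{prop:nil}
All sufficiently long alternating products vanish.
\end{proposition}

\begin{proof}
The tuples $U^m$ decrease, so they equal a fixed tuple $V=\cT V$ for all $m\ge m_0$. Suppose that $V\ne0$. Choose finite spanning sets $\cM_i^0\subset\cM_i$ of the $\cL_i$, and let $\theta<1$ bound the norms of their members.

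Choose $\kappa$ such that $\tilde L$ maps the closed unit ball into $\{a:\|a_i\|<\kappa\text{ for all }i\}$. Choose a basis of each $V_j$. If the basis vectors are perturbed slightly, their spans $V'$ still satisfy $\cT^{m_0}V'=V$. Indeed, $\cT^{m_0}V'\subset U^{m_0}=V$ always holds, and rank is lower semicontinuous. By scaling the bases up, we may assume that every basis vector has norm greater than $\kappa$, and that this conclusion holds for all perturbations of size at most $2\kappa$.

Let $\chi\ge0$ be continuous on $\R^N$ and positive exactly on the open ball of radius $\kappa$. For a basis vector $v$ of $V_j$, put $\chi_{j,v}(a)=\chi(a_j-v)\prod_{i\ne j}\chi(a_i)$, and for a measure $\nu$ on $\Xi$ put
\[
\Theta_{j,v}(\nu)=\frac{\nu(\chi_{j,v}\circ\tilde L)\,\nu(\chi_{j,-v}\circ\tilde L)}{\nu(\chi_{j,0}\circ\tilde L)^2}.
\]
These finitely many functionals are vaguely continuous on the measures with mass at least one on the closed unit ball. If the image of $\nu$ is $\bigotimes_i\pi_i$, then $\Theta_{j,v}(\nu)$ depends only on $\pi_j$, and it equals $1$ when $v\in\cG(\pi_j)$.

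By (P3), $\Theta_{j,v}(\nu^{0,l})\to1$ as $l\to\infty$. By (P4), $\Theta_{j,v}(\nu^{t,l})\to0$ as $t\to\infty$ with $l$ fixed. So for large $l$ there is a first time $t_l\ge1$ at which one of the functionals is below $1/2$. Pass to a subsequence along which the speaker at time $t_l$ is a fixed client $i$, and
\[
\nu^{t_l-1,l}\to\nu^-,\qquad\nu^{t_l,l}\to\nu^+ .
\]
Then every $\Theta_{j,v}(\nu^-)$ is at least $1/2$, and some $\Theta_{j,v}(\nu^+)$ is at most $1/2$. Let $\pi_j^\pm$ be the factors of the images of $\nu^\pm$.

We first show that $V_k\subset\cG(\pi_k^-)$ for every $k$. Since $\Theta_{j,v}(\nu^-)>0$, the support of $\pi_j^-$ has points within $\kappa$ of $v$ and of $0$. So there is $v'\in\supp\pi_j^--\supp\pi_j^-$ with $\|v'-v\|\le2\kappa$. The spans $V'$ of these vectors satisfy $\cT^mV'=V$ for all $m\ge m_0$. Thus $V_k$ is spanned by vectors $M_1\cdots M_mv'$, where the factors come from the sets $\cM^0_{i_1},\dots,\cM^0_{i_m}$, with $i_1=k$, with adjacent indices distinct, and with $i_m$ different from the index of $v'$. By Lemma~\ref{le:shear}, these vectors lie in $\cG(\pi_k^-)$. Their norms are $O(\theta^m)$. In a closed subgroup of $\R^N$, all sufficiently short vectors belong to the identity component, which is a linear subspace. Taking $m$ large proves the inclusion.

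For $j\ne i$, Proposition~\ref{prop:basic}(ii) and Lemma~\ref{le:product} show that $\pi_j^+$ is proportional to $\pi_j^-$. Hence $V_j\subset\cG(\pi_j^+)$. For the speaker, Lemma~\ref{le:shear} gives
\[
V_i=\sum_{j\ne i}\ \sum_{M\in\cM_i^0}MV_j\subset\cG(\pi_i^+).
\]
So every $\Theta_{j,v}(\nu^+)$ equals $1$. This is a contradiction, and $V=0$.
\end{proof}

\begin{lemma}\label{le:inertia}
Let the $\Delta_i$ be as in Theorem~\ref{thm:limit}, and put $E_i=E(\Delta_i)$. Then
\[
\sum_i\max\{n_+(E_i),n_-(E_i)\}\le N,\qquad \det\Bigl(I+\sum_iE_i\Bigr)=\prod_i\det(I+E_i).
\]
\end{lemma}

\begin{proof}
Take any $M_i\in\cL_i$, and write $M_i=F_iD_iF_i\zz$, where $F_i$ has orthonormal columns and $D_i$ is diagonal and invertible. Put $F=[F_1\ \cdots\ F_d]$, $D=\operatorname{diag}(D_1,\dots,D_d)$ and $\Gamma=F\zz F-I$. The diagonal blocks of $\Gamma$ vanish. So each block of $(D\Gamma)^m$ is a sum of terms $F_i\zz WF_j$, where $W$ is an alternating product of length $m$. By Proposition~\ref{prop:nil}, $D\Gamma$ is nilpotent.

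Hence $D^{-1}+s\Gamma$ is nonsingular for every real $s$, and it has the inertia of $D$. For large $s$ it is negative definite on $\ker F$, which has codimension at most $N$. Thus $\sum_in_+(M_i)\le N$. The matrices $M(\Delta_i)$ and $E_i$ have the same inertia. Choosing $M_i=\pm M(\Delta_i)$ with suitable signs proves the inequality.

Now take $M_i=M(\Delta_i)$. Then $\sum_iE_i=F\Omega F\zz$, where $\Omega$ is the diagonal matrix of the nonzero eigenvalues of the $E_i$, and $D=(I+\Omega)^{-1}\Omega$. Therefore
\[
\det(I+F\Omega F\zz)=\det(I+\Omega+\Omega\Gamma)=\det(I+\Omega)\det(I+D\Gamma)=\det(I+\Omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For $\Delta\in\cC$, let $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_q$ be its eigenvalues on the range and the kernel of $P$. The inertia of $E(\Delta)$ is given by the signs of the $N$ numbers $\alpha_j-\beta_k$.

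(i) Let $\Delta\ne0$. It is traceless, so some threshold strictly separates its spectrum into two nonempty parts. Suppose that $a$ of the $\alpha_j$ and $a'$ of the $\beta_k$ lie above it, so that $0<a+a'<n$. Then $E(\Delta)$ has $n_+\ge a(q-a')$ and $n_-\ge(p-a)a'$. If $a\in\{0,p\}$ or $a'\in\{0,q\}$, one of these bounds is at least $p$. Otherwise $p\ge2$, and $n_+n_-\ge(p-1)(q-1)>(p-1)^2$. In all cases $\max\{n_+,n_-\}\ge p$. By Lemma~\ref{le:inertia}, at most $N/p=n-p$ of the $\Delta_i$ are nonzero.

(ii) Let $a_s$ and $a_s'$ be the multiplicities of an eigenvalue $s$ among the $\alpha_j$ and the $\beta_k$. Then $a_s+a_s'\le n-\rank_0(\Delta)$. The function $aa'/(a+a')$ is concave and homogeneous of degree one, hence superadditive. So
\[
\dim\ker E(\Delta)=\sum_sa_sa_s'\le\bigl(n-\rank_0(\Delta)\bigr)\sum_s\frac{a_sa_s'}{a_s+a_s'}\le\bigl(n-\rank_0(\Delta)\bigr)\frac Nn .
\]
Thus $\rank E(\Delta)\ge(N/n)\rank_0(\Delta)$. Lemma~\ref{le:inertia} gives $\sum_i\rank E_i\le2N$, and (ii) follows.

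(iii) Suppose that $\sum_iE_i=0$. Apply the determinant identity to the given tuple, and also to the tuple with $\Delta_k$ replaced by $0$. This gives
\[
\det(I+E_k)\det(I-E_k)=\prod_i\det(I+E_i)=1 .
\]
Since $E_k$ is symmetric and $\|E_k\|_2<1$, we get $E_k=0$ and so $\Delta_k=0$.

(iv) Put $\cC_i=\{\Delta\in\cC:E(\Delta)\in\cL_i\}$. Near zero, $S_i-X_i$ lies in the zero set of the smooth map $\Delta\mapsto M(\Delta)\bmod\cL_i$ on $\cC$. The differential of this map at zero has kernel $\cC_i$. Keep a maximal set of its components with independent differentials. The implicit function theorem then gives
\begin{equation}\label{eq:dim}
\delta_i(X_i)\le\dim\cC_i\le\dim\cL_i .
\end{equation}
For $i\ne j$, $M\in\cL_i$ and $M'\in\cL_j$, the matrix $MM'$ is nilpotent, so $\tr(MM')=0$. Hence the spaces $E(\cC_i)$ are mutually orthogonal. As $E$ is injective, $\sum_i\dim\cC_i\le\dim\cC$.

(v) Here $N=n-1$. The spaces $Z^m=\sum_jU_j^m$ decrease from $\R^N$ to $0$. Build a basis $v_1,\dots,v_N$ by starting from the smallest nonzero $Z^m$ and extending to each larger one in turn. Choose each new vector $v_k$ of $Z^m$ from one of the spaces $U_j^m$, and call $j$ the owner of $k$. If $i$ is not the owner of $k$, then
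\[
\cL_iv_k\subset U_i^{m+1}\subset Z^{m+1}\subset\spn(v_1,\dots,v_{k-1}).
\]
Map $M\in\cL_i$ to the list of the classes $Mv_k\bmod\spn(v_1,\dots,v_{k-1})$, over the indices $k$ owned by $i$. A matrix in the kernel of this map is strictly triangular in our basis. It is thus nilpotent and symmetric, and so it is zero. Hence $\dim\cL_i\le\sum_{k\text{ owned by }i}(n-k)$. Take $I_i=\{n-k:k\text{ is owned by }i\}$ and use \eqref{eq:dim}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:recover} and~\ref{cor:region}]
By Theorem~\ref{thm:limit}(i), $X_i$ is an isolated point of $S_i$ for all but at most $n-p$ clients. An isolated point of the support is an atom, so these clients are exposed.

Suppose that the protocol hides $k_i$ parameters of each client $i$. For almost every transcript, the conclusions of Theorem~\ref{thm:limit} hold for $\mu^\infty$-almost every $X$. The set $\{y_i\in S_i:\delta_i(y_i)<k_i\}$ is covered by countably many submanifolds of dimension less than $k_i$, so it is $\mu_i$-null. Hence there is an outcome at which the theorem holds and $\delta_i(X_i)\ge k_i$ for all $i$. Part (iv) now completes the proof of Corollary~\ref{cor:recover}(i). Part (v) gives the necessity of the condition in Corollary~\ref{cor:region}, and Theorem~\ref{thm:construct}(i) gives its sufficiency. A partition with $d$ nonempty parts exists exactly when $d\le n-1$.

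Finally, suppose that $0\preceq C_i\preceq\bar cI$. Then any two points of $S_i$ differ by a matrix of spread at most $2\bar c$. When $\gamma>4\bar c$, parts (i)--(iii) of the theorem therefore apply to all points of the $S_i$. Martingale convergence gives $\E[X_i\mid\cF_t]\to\E[X_i\mid\cF_\infty]$, and this limit is $X_i$ when $S_i=\{X_i\}$. This proves Corollary~\ref{cor:recover}(ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abelson(1980)]{Abelson}
H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{Journal of the ACM}, 27(2), 1980.

\bibitem[Ahlswede and Csisz\'ar(1993)]{AC}
R.~Ahlswede and I.~Csisz\'ar. Common randomness in information theory and cryptography, Part I: Secret sharing. \emph{IEEE Transactions on Information Theory}, 39(4), 1993.

\bibitem[Blackwell and Dubins(1962)]{BD}
D.~Blackwell and L.~Dubins. Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics}, 33(3), 1962.

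\bibitem[Chai et~al.(2021)]{Chai}
D.~Chai, L.~Wang, L.~Fu, J.~Zhang, K.~Chen, and Q.~Yang. Practical lossless federated singular vector decomposition over billion-scale data. arXiv:2105.08925, 2021.

\bibitem[Chor and Kushilevitz(1991)]{CK}
B.~Chor and E.~Kushilevitz. A zero-one law for Boolean privacy. \emph{SIAM Journal on Discrete Mathematics}, 4(1), 1991.

\bibitem[Edelman et~al.(1998)]{EAS}
A.~Edelman, T.~A. Arias, and S.~T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 20(2), 1998.

\bibitem[Froelicher et~al.(2023)]{Froelicher}
D.~Froelicher et~al. Scalable and privacy-preserving federated principal component analysis. arXiv:2304.00129, 2023.

\bibitem[Gade and Vaidya(2016)]{Gade}
S.~Gade and N.~H. Vaidya. Private learning on networks. arXiv:1612.05236, 2016.

\bibitem[Grammenos et~al.(2020)]{Grammenos}
A.~Grammenos, R.~Mendoza-Smith, J.~Crowcroft, and C.~Mascolo. Federated principal component analysis. \emph{Advances in Neural Information Processing Systems}, 33, 2020.

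\bibitem[Guo et~al.(2021)]{Guo}
X.~Guo, X.~Li, X.~Chang, S.~Wang, and Z.~Zhang. FedPower: Privacy-preserving distributed eigenspace estimation. arXiv:2103.00704, 2021.

\bibitem[Hartebrodt et~al.(2022)]{Hartebrodt}
A.~Hartebrodt, R.~R\"ottger, and D.~B. Blumenthal. Federated singular value decomposition for high dimensional data. arXiv:2205.12109, 2022.

\bibitem[Kushilevitz(1992)]{Kushilevitz}
E.~Kushilevitz. Privacy and communication complexity. \emph{SIAM Journal on Discrete Mathematics}, 5(2), 1992.

\bibitem[Luo and Tsitsiklis(1991)]{LT}
Z.-Q. Luo and J.~N. Tsitsiklis. On the communication complexity of solving a polynomial equation. \emph{SIAM Journal on Computing}, 20(5), 1991.

\bibitem[Maurer(1993)]{Maurer}
U.~M. Maurer. Secret key agreement by public discussion from common information. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.

\bibitem[Nozari et~al.(2015)]{Nozari}
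E.~Nozari, P.~Tallapragada, and J.~Cort\'es. Differentially private distributed convex optimization via functional perturbation. arXiv:1512.00369, 2015.

\bibitem[Preiss(1987)]{Preiss}
D.~Preiss. Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Annals of Mathematics}, 125(3), 1987.

\bibitem[Schuchman(1964)]{Schuchman}
L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Transactions on Communication Technology}, 12(4), 1964.

\bibitem[Wang et~al.(2020)]{WLZ}
L.~Wang, X.~Liu, and Y.~Zhang. Seeking consensus on subspaces in federated principal component analysis. arXiv:2012.03461, 2020.

\end{thebibliography}

\end{document}
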